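# ONE SMALL EIGENVALUE CAN DEFEAT RESTARTED GMRES AUGMENTED WITH APPROXIMATE EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted GMRES is often augmented with approximate eigenvectors so that small eigenvalues will be deflated. It is shown, in exact arithmetic, that no fixed amount of storage guarantees this, even for one well-conditioned eigenvalue. If the right-hand side is nearly a left null vector and its first Krylov vectors are sufficiently independent, the method never converges, with a fixed number of either harmonic or ordinary Ritz vectors. Any other vectors saved from the previous subspace fail too, unless they are nearly dependent on the new Krylov vectors. With harmonic Ritz vectors, the failure extends to general right-hand sides, for large matrices whose remaining spectrum has an absolutely continuous limit on arcs not enclosing zero. This extension needs a nonorthogonality condition and holds for every sufficiently large fixed subspace dimension. For a tridiagonal family with smallest eigenvalue $\lambda>0$, the critical departure from symmetry has order $\sqrt\lambda$. At a fixed departure, the storage needed has order $\log(1/\lambda)$, as it does without restarting.

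**Key words.** GMRES, deflated restarting, harmonic Ritz values, stagnation, nonsymmetric systems

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction.

Small eigenvalues slow down restarted GMRES for a nonsingular system

$$Ax=b. \tag{1}$$

Morgan [8] proposed saving approximations to the corresponding eigenvectors at each restart. He showed that they deflate the eigenvalues once they are accurate. We study whether they ever become accurate. This section gives background and describes the results. Section 2 has the basic inequality. Sections 3 and 4 prove permanent stagnation, first for special right-hand sides and then for general ones. Other choices of saved vectors are treated in §5. Section 6 has examples, which show where the results are sharp.

We take $x_0=0$ and write $r_j=b-Ax_j$ for the residual after run $j$. Let $\mathcal K_m(A,v)=\mathrm{Span}\{v,Av,\dots,A^{m-1}v\}$. Fix $m\ge1$ and $k\ge0$, and let $\ell=m+k$.

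AUGMENTED RESTARTED GMRES

1. *Start:* Let $\mathcal S_1=\mathcal K_\ell(A,b)$ and $j=1$.
2. *Minimize:* Choose $x_j\in x_{j-1}+\mathcal S_j$ with the smallest residual norm.
3. *Save:* Choose a subspace $\mathcal U_j\subset\mathcal S_j$.
4. *Restart:* Let $\mathcal S_{j+1}=\mathcal K_m(A,r_j)+\mathcal U_j$, increase $j$, and go to 2.

If the columns of $W$ are a basis of $\mathcal S_j$, the harmonic Ritz values $\theta$ are defined by

$$W^*A^*Wg=\theta^{-1}\,W^*A^*AWg. \tag{2}$$

By GMRES-E$(m,k)$ we mean the method that saves the invariant subspace of (2) for the $k$ values $\theta$ of smallest modulus. Multiplicities are counted, $\theta=\infty$ is allowed, and ties may be broken in any way. Arithmetic is exact and complex. This is the method of [8]. It is mathematically equivalent to GMRES-DR [9], [10] and, for a single system, to GCRO-DR [12].

All of these methods converge if $A+A^*$ is positive definite [5]. Bounds that display the benefit of deflation generally take the quality of the deflation space as given [8], [13], [14], [16]. On the negative side, there are characterizations of exact stagnation [18]. Small examples show restarted GMRES failing for many right-hand sides [6]. Matrices can also be constructed with prescribed behavior over finitely many runs [3], [17]. Closest in spirit are [2] and [11], which show that GMRES has special difficulties with singular and nearly singular matrices whose left and right null spaces differ.

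These results leave open the case for which augmentation was designed: one eigenvalue is tiny, the others are harmless, and the eigenvectors are well conditioned. A stall is expected while the eigenvector develops, followed by fast convergence, as in [8, Example 2]. We show that the stall can be permanent.

The reason is that the minimization draws the residual toward the *left* eigenvector, while deflation needs the *right* one. Once the residual nearly stops moving, the subspaces built from it nearly stop changing. We prove that the total change over infinitely many runs is too small.

Theorem 1 gives an explicit sufficient condition for this. It holds on open sets of problems near almost every singular matrix of order greater than $4\ell$. Theorem 2 concerns sequences of matrices with a limiting spectral distribution on arcs, together with eigenvalues tending to zero. There the method is trapped if, within a fixed number of runs, the residual norm drops a fixed amount below the norm of the component of $b$ belonging to those eigenvalues. Theorems 3–5 show that the failure near a left eigenvector is not cured by ordinary Ritz vectors, by any well-conditioned augmentation from the old subspace, or quickly by adapting $k$. We know of no earlier results of this kind for augmented methods.

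## 2. The cost of discarding a harmonic Ritz value.

Scaling does not affect the methods, so we assume $\|A\|\le1$ throughout. For a power series $f=\sum f_iz^i$, let $|f|_1=\sum|f_i|$. This norm is submultiplicative, and $\|f(A)\|\le|f|_1$. Let $\mathcal P_N$ be the polynomials of degree at most $N$, and define

$$\gamma_N(v)=\min\{\|q(A)v\| : q\in\mathcal P_N,\ q(0)=0,\ |q|_1=1\}.$$

This measures the independence of $Av,\dots,A^Nv$.

Let $d_j=\|r_j-r_{j-1}\|$. Since $r_j\perp A\mathcal S_j$, we have $d_j^2=\|r_{j-1}\|^2-\|r_j\|^2$. Expanding $\|b-Ax_j\|^2$ gives

$$\sum_{i\le j}d_i^2+\|Ax_j\|^2=2\,\mathrm{Re}\,(x_j,A^*b)\le2\|A^*b\|\,\|x_j\|. \tag{3}$$

The first lemma is the known Krylov structure of the method [4], [9]. We give a proof that includes infinite and multiple harmonic Ritz values.

LEMMA 1. *For GMRES-E$(m,k)$, let $s_0=b$ and $\phi_0=1$. Then*

$$r_j=p_j(A)s_{j-1},\qquad p_j=\phi_{j-1}+\delta_j=\phi_j\psi_j,\qquad s_j=\psi_j(A)s_{j-1}, \tag{4}$$

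*where $\delta_j\in\mathcal P_\ell$, $\delta_j(0)=0$, $\phi_j\in\mathcal P_k$, and $\phi_j(0)=\psi_j(0)=1$. The zeros of $\phi_j$ are the $k$ smallest zeros of $p_j$, or all of them if there are fewer. While $r_j\neq0$, the zeros of $p_j$ are the finite harmonic Ritz values of run $j$.*

*Proof.* Suppose $\mathcal S_j=\mathcal K_N(A,s_{j-1})$ with $k\le N\le\ell$, and $r_{j-1}=\phi_{j-1}(A)s_{j-1}$. Then $r_j$ has the stated form with $p_j\in\mathcal P_N$. If $r_j=0$, the method stops. Otherwise $\mathcal S_j$ is not invariant, and we may identify it with $\mathcal P_{N-1}$.

The numbers $1/\theta$ in (2) are the eigenvalues of the map $M$ that sends $x\in\mathcal S_j$ to the $y\in\mathcal S_j$ minimizing $\|x-Ay\|$. Since $r_j\perp A\mathcal S_j$,

$$Mq=(q-q(0)p_j)/z.$$

This is a companion matrix. Its eigenvalues are the $\xi_i$ in $p_j=\prod_{i=1}^N(1-\xi_iz)$, and each selection of them determines exactly one invariant subspace.

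Let $\phi_j$ contain the $k$ selected factors and $\psi_j$ the rest. From $M(\psi_jq)=\psi_j\,(q-q(0)\phi_j)/z$, the selected subspace is $\psi_j\mathcal P_{k-1}$. So $\mathcal U_j=\mathcal K_k(A,s_j)$ and $r_j=\phi_j(A)s_j$. It follows that $\mathcal S_{j+1}=\mathcal K_{N'}(A,s_j)$ with $N'=\max(k,m+\deg\phi_j)$. ∎

The full residual polynomial is $F_j=\phi_j\psi_j\cdots\psi_1$, with $F_0=1$. It satisfies

$$r_j=F_j(A)b,\qquad F_j=F_{j-1}\Big(1+\frac{\delta_j}{\phi_{j-1}}\Big),\qquad \|x_j\|\le|F_j-1|_1\|b\|. \tag{5}$$

The approximate eigenvectors are improved by the filters $\psi_j$. The next lemma says that a filter with a zero of moderate size must be paid for with residual reduction.

LEMMA 2. *For GMRES-E$(m,k)$,*

$$\gamma_\ell(r_{j-1})\,|\delta_j|_1\le|\phi_{j-1}|_1\,d_j, \tag{6}$$

*and every zero $\theta$ of $\psi_j$ satisfies*

$$\gamma_\ell(r_{j-1})\,(1+2|\theta|)^{-\ell}\le d_j. \tag{7}$$

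*Proof.* By (4), $\delta_j(A)r_{j-1}=\phi_{j-1}(A)(r_j-r_{j-1})$. This gives (6).

Let $R=|\theta|$. Then $p_j$ has $k+1$ zeros of modulus at most $R$, counted with multiplicity. Since $\phi_{j-1}\in\mathcal P_k$, it is the Hermite interpolant of $-\delta_j$ at these points. A divided difference of $z^i$ of order $t$ is a sum of $\binom it$ monomials of degree $i-t$ in the nodes. So by Newton's formula, the interpolant of $z^i$ has norm at most

$$\sum_t\binom itR^{i-t}(1+R)^t=(1+2R)^i.$$

Therefore $1\le|\phi_{j-1}|_1\le(1+2R)^\ell|\delta_j|_1$, and (7) follows from (6). ∎

## 3. Right-hand sides near a left eigenvector.

THEOREM 1. *Let $\|A\|\le1$, $\|b\|=1$, and $\gamma=\gamma_{4\ell}(b)/\|Ab\|$. Suppose*

$$\|A^*b\|\le(10^{-4\ell}\gamma)^5\,\|Ab\|^2. \tag{8}$$

*Then every run of GMRES-E$(m,k)$ has*

$$\|r_j\|^2\ge1-\|A^*b\|,$$

*and every harmonic Ritz value of every run has modulus at least $10^4$.*

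*Proof.* Let $\eta=\|Ab\|$ and $\varepsilon=\|A^*b\|/\eta^2$. If $f(0)=0$, then $\|f(A)b\|\le\eta|f|_1$. In particular $\gamma\le1$. Define

$$a=10^{-4}\gamma^{1/\ell},\qquad\beta=a^{4\ell},\qquad\rho=4\beta/\gamma,\qquad\Gamma=2^\ell/\gamma.$$

Then (8) says $\varepsilon\le a^{5\ell}$. Call the reciprocals of the zeros of $\phi_j$ *saved*, and those of $\psi_1\cdots\psi_j$ *discarded*. Let $L_j$ be the power series of $\log F_j$ with $L_j(0)=0$. We prove by induction that

$$|\xi|\le a/2\ \text{ for saved }\xi,\qquad|\xi|\le a\ \text{ for discarded }\xi,\qquad|L_j|_1\le\rho. \tag{9}$$

This is clear for $j=0$. Assume it through run $j$, and write $\delta=\delta_{j+1}$ and $d=d_{j+1}/\eta$.

First we show that the next step is small. By (5), $\delta(A)b=(\phi_j/F_j)(A)(r_{j+1}-r_j)$. By (9), $|F_j^{\pm1}|_1\le e^\rho$ and $|\phi_j^{\pm1}|_1\le(1-a/2)^{-k}$. Hence

$$|\delta|_1,\quad|\delta/\phi_j|_1,\quad|F_{j+1}-F_j|_1\ \le\ \Gamma d.$$

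So $\|x_{j+1}\|\le2\rho+\Gamma d$, and (3) gives $d^2\le2\varepsilon(2\rho+\Gamma d)$. If $\Gamma d>2\rho$, this implies

$$\Gamma d\le4\varepsilon\Gamma^2\le4^{\ell+1}10^{-4\ell}\beta/\gamma<2\rho,$$

a contradiction. Thus $\Gamma d\le2\rho$ and $\|x_{j+1}\|\le4\rho\le\frac12$. Using (3) again,

$$\sum_{i\le j+1}d_i^2+\|Ax_{j+1}\|^2\le8\varepsilon\rho\,\eta^2\le\beta^2\eta^2. \tag{10}$$

Next we bound the discarded numbers. For $|z|\le1/a$, we have $|\phi_j(z)|\ge2^{-\ell}$ and $|\delta(z)|\le a^{-\ell}\Gamma\beta<2^{-\ell}$. So all reciprocal zeros of $p_{j+1}$ have modulus less than $a$. For $i\le j$, the bound $|1/F_i|_1\le2$ gives $\gamma_\ell(r_i)\ge\eta\gamma/2$. Each run discards at most $\ell$ numbers, and $(|\xi|/3)^\ell\le(1+2/|\xi|)^{-\ell}$. So (7) and (10) give, through run $j+1$,

$$\sum_{\rm discarded}|\xi|^{2\ell}\le4\ell\,9^\ell\beta^2/\gamma^2\le\beta. \tag{11}$$

Now consider $L=L_{j+1}=L_j+\log(1+\delta/\phi_j)$. We have $|L|_1\le5\rho\le\frac14$, so $|L/(e^L-1)|_1\le2$. Then (10) gives

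$$\|L(A)b\|\le2\|Ax_{j+1}\|\le2\beta\eta.$$

Write $L=-\sum_{i\ge1}\tau_iz^i/i$, where $\tau_i$ is the sum of $\xi^i$ over all saved and discarded numbers. For $i>4\ell$, (11) gives $|\tau_i|\le(k+1)\beta a^{i-4\ell}$. So if $L^\circ$ consists of the terms of degree at most $4\ell$, then $|L-L^\circ|_1\le\beta$. Therefore

$$\eta\gamma|L^\circ|_1\le\|L^\circ(A)b\|\le3\beta\eta, \tag{12}$$

and $|L|_1\le\rho$.

It remains to improve the bound on the saved numbers from $a$ to $a/2$. Let $u$ be their largest modulus, and assume $u>0$. For $2\ell<i\le2\ell+k$, (11) and (12) give

$$\Big|\sum_{\rm saved}\xi^i\Big|\le9\ell\beta/\gamma+\beta\le10^{-3\ell}a^{3\ell}.$$

Turán's second main theorem [7, Chap. 5] states that if $\max|w_t|=1$ and $M\ge0$ is an integer, then

$$\max_{M<i\le M+k}|w_1^i+\dots+w_k^i|\ge2\Big(\frac{k}{8e(M+k)}\Big)^k.$$

For $M=2\ell$, the right side is at least $(k/(24e\ell))^k\ge66^{-\ell}$. Apply this to the numbers $\xi/u$, padded with zeros if necessary. We get $66^{-\ell}u^{3\ell}\le10^{-3\ell}a^{3\ell}$, so $u\le a/2$.

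This proves (9). The residual bound follows from (3) and $\|x_j\|\le\frac12$. ∎

The theorem does not require any run to stagnate exactly, and so it applies to open sets. Let $A_0^*w=0$, and suppose $w,A_0w,\dots,A_0^{4\ell}w$ are independent. After scaling, (8) holds for all nonsingular $A$ near $A_0$ and all $b$ near $w$.

For a given $w\ne0$, the matrices with $A_0^*w=0$ form a linear space. If the order exceeds $4\ell$, this space contains a shift matrix, in a suitable orthonormal basis, for which the vectors are independent. So they are independent for almost every matrix in the space.

## 4. General right-hand sides.

We now allow $b$ to be far from a left eigenvector. The early runs may then make substantial progress.

Consider nonsingular matrices $A_n$, of any orders, with $\|A_n\|\le1$. Let $b_n=v_n+y_n$ with $\|b_n\|\le1$. Let $\mu$ be a nonzero finite measure with compact support $\Sigma\subset\{0<|z|\le1\}$. We require that $\mu$ be absolutely continuous with respect to arc length on finitely many compact analytic arcs. Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. We assume that for some $K$ and every polynomial $q$,

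$$\|A_nv_n\|\to0,\qquad K^{-1}\|q\|_\mu\le\liminf_n\|q(A_n)y_n\|\le\limsup_n\|q(A_n)y_n\|\le K\|q\|_\mu. \tag{13}$$

For instance, let $A_n=Z_n\Lambda_nZ_n^{-1}$ with $\|Z_n\|,\|Z_n^{-1}\|\le K$. Let $v_n$ be the part of $b_n$ belonging to eigenvalues that tend to zero. Then (13) holds if the other eigenvalues, weighted by the squared moduli of the coefficients of $b_n$, converge weakly to $\mu$.

THEOREM 2. *Assume* (13), *and apply GMRES-E$(m,k)$ to $A_nx=b_n$ with $m$ and $k$ fixed.*

(a) *Suppose there are $J\ge1$ and $\nu>0$ such that $\|r_J\|\le\|v_n\|-\nu$ for all large $n$. Then there is $c>0$ such that, for all large $n$ and all $j$,*

$$\|r_j\|\ge c,\qquad\|x_j\|\le1/c,$$

*and every harmonic Ritz value has modulus at least $c$.*

(b) *Suppose $0$ is in the unbounded component of $\mathbb C\setminus\Sigma$, and $\liminf_n|(A_n^iy_n,v_n)|>0$ for some $i\ge0$. Then there is $\ell_0$ such that the hypothesis of* (a) *holds with $J=1$ whenever $m+k\ge\ell_0$.*

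So under the conditions of (b), every sufficiently large fixed subspace leads to failure. The proof uses (7) to put the residual polynomials in a class of entire functions of finite genus. Such a class can lose compactness through its exponential factor, and the next lemma describes what happens then.

LEMMA 3. *Let entire functions $G_n$ converge locally uniformly to $G\not\equiv0$. Let $h_n$ be polynomials of bounded degree with $h_n(0)=0$ and $|h_n|_1\to\infty$, and let $c_n\ne0$. If $f_n=c_nG_ne^{h_n}$ is bounded in $L^2(\mu)$, then $f_n\to0$ weakly.*

*Proof.* It suffices to treat one arc $\zeta(t)$, $0\le t\le1$, and we may pass to subsequences. Write

$$c_ne^{h_n(\zeta(t))}=\exp\big(\kappa_n+R_n(t)+\mathrm iI_n(t)\big),$$

where $\kappa_n$ is constant and $R_n,I_n$ are real and vanish at $t=0$. These functions lie in a fixed finite-dimensional space of real analytic functions. A polynomial that is constant on an arc is constant, so $\|R_n\|+\|I_n\|\to\infty$.

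Suppose $\|R_n\|\to\infty$. We may assume $R_n/\|R_n\|$ converges to a nonconstant analytic function. Its level sets are finite. So for each $M$, the set where $|\mathrm{Re}\,\kappa_n+R_n|\le M$ has measure tending to zero. Where $\mathrm{Re}\,\kappa_n+R_n<-M$, we have $|f_n|=O(e^{-M})$. The set where $\mathrm{Re}\,\kappa_n+R_n>M$ and $|G_n|\ge\epsilon$ has $\mu$-measure $O(e^{-2M}\epsilon^{-2})$, by the $L^2$ bound. The set where $|G_n|<\epsilon$ has small measure when $\epsilon$ is small and $n$ is large. Thus $f_n\to0$ in measure, and hence weakly.

Otherwise, we may assume that $R_n$ converges, that $\|I_n\|\to\infty$, and that $I_n/\|I_n\|$ converges in $C^2$ to a nonconstant analytic $I$. The $L^2$ bound shows that $e^{\kappa_n}$ is bounded. So it is enough to have $\int_0^1\chi e^{\mathrm iI_n}dt\to0$ for each integrable $\chi$. By density, we may take $\chi$ smooth and supported away from the endpoints and the zeros of $I'$. One integration by parts then gives the result. ∎

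*Proof of Theorem* 2. For (a), it suffices to show that every subsequence has a further subsequence on which the conclusion holds. So assume that all inner products among $v_n,y_n,A_ny_n,\dots$ converge.

The limits are realized in a Hilbert space. It contains a vector $v$ corresponding to $v_n$, and a vector $Tq$ corresponding to $q(A_n)y_n$ for each polynomial $q$. The map $T$ is linear, and $K^{-1}\|q\|_\mu\le\|Tq\|\le K\|q\|_\mu$. Define

$$\|q\|_*=\|q(0)v+Tq\|=\lim_n\|q(A_n)b_n\|.$$

Since $\|A_n\|\le1$ and $0\notin\Sigma$, we have $\|q\|_*\ge\|zq\|_*\ge c_0\|q\|_\mu$ for some $c_0>0$. By Cauchy's estimates and truncation of the Taylor series, there are $\epsilon_n\to0$ such that all polynomials satisfy

$$\big|\,\|q(A_n)b_n\|-\|q\|_*\big|\le\epsilon_n\max_{|z|\le2}|q(z)|. \tag{14}$$

Let $\mathcal F$ be the set of polynomials $F$ with $F(0)=1$ and $\|F\|_*\le\|v\|-\nu/2$. It is bounded in $L^2(\mu)$. No sequence in $\mathcal F$ tends weakly to zero, because $v+TF$ would then tend weakly to $v$, whose norm is too large. We draw two consequences.

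The first is that for some $\gamma>0$,

$$\|qF\|_*\ge2\gamma|q|_1\qquad(q\in\mathcal P_\ell,\ F\in\mathcal F). \tag{15}$$

If not, there are $q_i\to q\ne0$ and $F_i\to f\ne0$ weakly with $\|q_iF_i\|_\mu\to0$. Then $qf=0$ almost everywhere, which is impossible since $\mu$ has no atoms.

For the second, let $D=J\ell+k+\ell/\gamma^2$. Let $\mathcal F_D$ consist of those $F\in\mathcal F$ whose zeros satisfy

$$\sum(1+2|\theta|)^{-2\ell}\le D. \tag{16}$$

We claim that $\mathcal F_D$ is bounded on $|z|\le3$, say by $C_1$.

Let $E(w)=(1-w)\exp\big(\sum_{i=1}^{2\ell-1}w^i/i\big)$ be the Weierstrass factor. It satisfies $|E(w)|\le\exp(C|w|^{2\ell})$ for all $w$. Each $F\in\mathcal F_D$ can be written as $cGe^h$, where $c\neq0$ is a constant, $h\in\mathcal P_{2\ell-1}$, $h(0)=0$, and

$$G(z)=\prod_{|\theta|\le1}(z-\theta)\prod_{|\theta|>1}E(z/\theta).$$

By (16), the first product has at most $9^\ell D$ factors. The second equals $1$ at zero and is bounded by $\exp(C9^\ell D|z|^{2\ell})$. By Montel's theorem, any sequence in $\mathcal F_D$ has a subsequence on which $G$ converges locally uniformly to a nonzero function. Along it, $h$ is bounded, since otherwise Lemma 3 would give a sequence in $\mathcal F$ tending weakly to zero. Then $c$ is bounded too, because $\|F\|_\mu$ is. This proves the claim.

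We now show that for large $n$, we have $F_j\in\mathcal F_D$ for every $j\ge J$. The polynomials $F_0,\dots,F_J$ lie in $\mathcal P_{J\ell}$, where $\|\cdot\|_*$ is a norm. Their residuals have norm at most $1$, so by (14) they are bounded uniformly for large $n$. Then (14) and the hypothesis give $F_J\in\mathcal F_D$.

Suppose $F_J,\dots,F_j\in\mathcal F_D$. If $2^\ell C_1\epsilon_n\le\gamma$, then (14) and (15) give

$$\|q(A_n)r_i\|\ge\gamma|q|_1\qquad(q\in\mathcal P_\ell,\ J\le i\le j). \tag{17}$$

By (7) and $\sum d_i^2\le1$, the zeros of $\psi_{J+1}\cdots\psi_{j+1}$ contribute at most $\ell/\gamma^2$ to (16). There are at most $J\ell+k$ other zeros of $F_{j+1}$, so (16) holds for $F_{j+1}$.

By (6), $|\delta_{j+1}|_1\le|\phi_j|_1/\gamma$. Choose $R\in[2,3]$ at distance at least $1/(2\ell)$ from the modulus of each zero $\theta$ of $\phi_j$. On $|z|=R$ we have $|z-\theta|\ge(1+|\theta|)/(14\ell)$, and so $|\phi_j(z)|\ge(14\ell)^{-k}|\phi_j|_1$. By (5) and the maximum principle,

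$$\max_{|z|\le2}|F_{j+1}(z)|\le C_2\equiv C_1\big(1+3^\ell(14\ell)^k/\gamma\big).$$

Now (14) gives $\|F_{j+1}\|_*\le\|r_J\|+C_2\epsilon_n\le\|v\|-\nu/2$ for large $n$. The requirements on $n$ do not depend on $j$, so the induction is complete.

The residual bound is (17) with $q=1$. The $F_j$ are uniformly bounded on $|z|\le2$ and equal $1$ at zero. This bounds $x_j$ by (5), and it keeps their zeros away from the origin.

For (b), choose $\omega_n$ of small fixed modulus and suitable phase so that

$$\|v_n+\omega_nA_n^iy_n\|\le\|v_n\|-2\nu$$

for some $\nu>0$ and all large $n$. By Runge's theorem, there is a polynomial $g$ with $g(0)=1$ that is as small as we wish on $\Sigma$. Let $p=g+\omega_nz^i(1-g)$. Then $p(0)=1$. By (13), $g$ can be fixed so that $p(A_n)b_n$ is within $\nu$ of $v_n+\omega_nA_n^iy_n$ for large $n$. The first run does at least as well as $p$ when $\ell\ge\ell_0\equiv i+\deg g$. ∎

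## 5. Saving other vectors.

The failure might seem to be a defect of harmonic Ritz vectors. Other candidates are ordinary Ritz vectors, approximate singular vectors, and previous corrections [1]. The next theorem allows any rule at all. In this section $\|b\|=1$, and

$$\alpha=\|A^*b\|,\qquad\sigma=\min\{\|q(A)b\|:q\in\mathcal P_\ell,\ |q|_1=1\}\le1.$$

THEOREM 3. *Let the subspaces $\mathcal U_j\subset\mathcal S_j$ be chosen in any way. Suppose that for some $K\ge1$ and all $j$,*

$$\|v\|\le K\|v+u\|\qquad(v\in\mathcal K_m(A,r_j),\ u\in\mathcal U_j). \tag{18}$$

*If $32K\alpha\le\sigma^3$, then $\|r_j-b\|\le2\alpha/\sigma\le1/16$ for all $j$.*

Condition (18) says that the sine of the angle between the two parts of the subspace is at least $1/K$.

*Proof.* We show that $d_j\le2^{1-j}\alpha/\sigma$. The minimum residual property gives

$$d_{j+1}=\max_{0\ne x\in\mathcal S_{j+1}}\frac{|(Ax,r_j)|}{\|Ax\|}. \tag{19}$$

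On $\mathcal S_1$ we have $\|Ax\|\ge\sigma\|x\|$, so $d_1\le\alpha/\sigma$.

Assume the bound through run $j$. For $i\le j$, we have $\|r_i-b\|\le2\alpha/\sigma\le\sigma/2$. Hence $\|q(A)r_i\|\ge\sigma|q|_1/2$ for $q\in\mathcal P_\ell$, and $\|A^*r_i\|\le3\alpha/\sigma$.

For $1\le i\le j$, write $x\in\mathcal S_{i+1}$ as $q(A)r_i+u$ with $q\in\mathcal P_{m-1}$ and $u\in\mathcal U_i$. The vector $x'=q(A)r_{i-1}+u$ lies in $\mathcal S_i$. By (18),

$$\|x-x'\|\le|q|_1d_i\le(2Kd_i/\sigma)\|x\|. \tag{20}$$

Apply this repeatedly. Every unit vector of $\mathcal S_{j+1}$ is then within

$$\prod_{i\le j}(1+2Kd_i/\sigma)-1\le g\equiv8K\alpha/\sigma^2\le\sigma/4 \tag{21}$$

of $\mathcal S_1$. It follows that $\|Ax\|\ge\sigma\|x\|/2$ on $\mathcal S_{j+1}$.

Finally, $r_j\perp A\mathcal S_j$ gives $(Ax,r_j)=(x-x',A^*r_j)$. So (19) and (20) yield

$$d_{j+1}\le12K\alpha\sigma^{-3}d_j\le d_j/2.\qquad∎$$

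Ordinary Ritz vectors are the other choice considered in [8]. For them no assumption about angles is needed.

THEOREM 4. *Let $P_j$ be the orthogonal projector onto $\mathcal S_j$. Let $\mathcal U_j\subset\mathcal S_j$ be any $k$-dimensional invariant subspace of $H_j=P_jAP_j$. If $\alpha\le8^{-\ell-1}\sigma^4$, then $\|r_j-b\|\le2\alpha/\sigma\le1/16$ for all $j$.*

*Proof.* Let $K=2^\ell/\sigma$, so that $32K\alpha\le\sigma^3$. Suppose (18) holds for all indices below $j$. Then $\dim\mathcal S_j=\ell$. The preceding proof gives $\|r_j-b\|\le g$. Since the dimensions are equal, (21) gives $\|P_j-P_1\|\le g$, and so $\|H_j-H_1\|\le2g$.

Let $\chi$ be the monic characteristic polynomial of $H_j$ on $\mathcal U_j$. Its zeros are in the closed unit disk. Hence $\|\chi(H_j)\|\le2^k$ and $\|\chi(H_j)-\chi(H_1)\|\le k2^kg$.

Take $v=q(A)r_j$ with $q\in\mathcal P_{m-1}$ and $|q|_1=1$, and take $u\in\mathcal U_j$. Then $\chi(H_j)u=0$. Also $\chi(H_1)q(A)b=(\chi q)(A)b$, because $\deg\chi q<\ell$. Therefore

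$$2^k\|v+u\|\ge\|\chi(H_j)v\|\ge\sigma|\chi q|_1-(k+1)2^kg.$$

The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(f)\le|f|_1\le2^{\deg f}\mathsf M(f)$. Since $\mathsf M(\chi)=1$, we get $|\chi q|_1\ge2^{1-m}$. Also $\ell g\le\ell4^{-\ell}\sigma\le2^{-\ell}\sigma$. So

$$\|v+u\|\ge2^{1-\ell}\sigma-\ell g\ge1/K\ge\|v\|/K.$$

Thus (18) holds for every $j$, and Theorem 3 applies. ∎

An automatic procedure might vary the number of harmonic Ritz vectors, as discussed in [8, §5]. Real implementations also vary it to keep conjugate pairs together. Then (7) can fail, and we do not claim permanent stagnation. However, no such procedure escapes quickly.

THEOREM 5. *For each $\ell$ there is $c_\ell>0$ with the following property. Let each restart save any invariant subspace of* (2), *of dimension $k_j$, and add $m_j\ge1$ Krylov vectors, where $m_j+k_j\le\ell$. Then $\|r_j\|^2\ge1-\alpha$ for all $j\le c_\ell\sigma^2/\alpha$.*

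*Proof.* The proof of Lemma 1 still gives (4) and (5), where $\phi_j$ is now some divisor of $p_j$. Let $V_j=\sum_{i\le j}|\delta_i|_1$. We claim there is $\kappa>0$, depending only on $\ell$, such that if $V_j\le\kappa$, then all reciprocal zeros of $p_1,\dots,p_j$ have modulus at most $\frac12$.

Move $p$ linearly from $\phi_{i-1}$ to $p_i$, for each $i$ in turn, and follow the $\ell$ zeros of the monic polynomial $z^\ell p(1/z)$. They start at the origin and move continuously, except that discarding resets some of them to the origin. The total length of the linear motions is at most $\kappa$. Stop if a zero reaches the unit circle. Let $h=1/(4\ell)$. We show by induction on $i$ that at no time do more than $\ell-i$ zeros have modulus above $2ih$. The case $i=0$ is trivial, and $i=\ell$ gives the claim.

Assume the statement for $i$, and suppose that at some time $\ell-i$ zeros have modulus above $(2i+2)h$. Trace them back to the last time one of them had modulus $(2i+1)h$. In between, none of them is reset, and all other zeros have modulus at most $2ih$.

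Let $\chi$ be the monic factor containing the traced zeros. It is unaffected by resets. The derivative of multiplication of two monic factors is their Sylvester matrix. Its inverse is bounded in terms of $\ell$ here, since the two sets of zeros lie in the unit disk and are separated by $h$. So the coefficients of $\chi$ change by at most $C_\ell\kappa$. But at the initial zero of modulus $(2i+1)h$, the final $\chi$ has modulus at least $h^\ell$. This is impossible for small $\kappa$, and the claim follows.

We may take $\kappa\le2^{-\ell-2}$. Suppose $V_j\le\kappa$. For $i\le j$, we then have $|\phi_i^{\pm1}|_1\le2^\ell$, and (5) gives $|F_i-1|_1\le2^{\ell+1}V_i\le\frac12$. From $\delta_{i+1}(A)b=(\phi_i/F_i)(A)(r_{i+1}-r_i)$ and (5),

$$|\delta_{i+1}|_1\le2^{\ell+1}d_{i+1}/\sigma,\qquad\|x_{j+1}\|\le2^{\ell+1}V_{j+1}.$$

The Cauchy–Schwarz inequality and (3) now give

$$V_{j+1}^2\le2\cdot8^{\ell+1}(j+1)\,\alpha\sigma^{-2}\,V_{j+1}.$$

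By induction, $V_j\le\kappa$ for $j\le c_\ell\sigma^2/\alpha$, where $c_\ell=\kappa/(2\cdot8^{\ell+1})$. For these $j$ we have $\|x_j\|\le\frac12$, and (3) finishes the proof. ∎

## 6. Examples.

The first three examples use the real tridiagonal matrix of order $n$

$$A=\begin{pmatrix}\lambda&0\\ te_1&B\end{pmatrix},\qquad B=\mathrm{tridiag}\big(\tfrac1{16},\tfrac34,\tfrac1{16}\big),\qquad0<\lambda\le t\le\tfrac1{100}.$$

Apart from $\lambda$, its eigenvalues lie in $[\frac58,\frac78]$. It is within $t$ of a symmetric positive definite matrix, and it has an eigenvector matrix with condition number at most $(1+2t)^2$.

*Example* 1. We locate the transition between convergence and stagnation. Let $b=e_1$ and $n>4\ell$. For a polynomial $q$, put $\tilde q=(q-q(\lambda))/(z-\lambda)$. Then $q(A)b$ has the blocks $q(\lambda)$ and $t\tilde q(B)e_1$.

Define $U_{-1}=0$, $U_0=1$, and $U_{i+1}=(16z-12)U_i-U_{i-1}$. Then $U_i(B)e_1=e_{i+1}$ for $i\le n-2$, and $|U_i|_1\le29^i$. Expanding $\tilde q$ in these polynomials gives

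$$|q|_1\le2\cdot29^{N-1}t^{-1}\|q(A)b\|\qquad(q\in\mathcal P_N,\ 1\le N<n).$$

Also $\|A^*b\|=\lambda$ and $t\le\|Ab\|\le2t$. So $\gamma\ge29^{-4\ell}$ in Theorem 1, and

$$\text{GMRES-E}(m,k)\text{ never converges for }b=e_1\quad\text{if}\quad t^2/\lambda\ge10^{50(m+k)}. \tag{22}$$

Likewise $\sigma\ge29^{-\ell}t$. By Theorem 4, ordinary Ritz vectors fail if $t^4/\lambda\ge10^{8(m+k)}$.

In the other direction,

$$\text{GMRES-E}(m,k)\text{ converges for every }b\quad\text{if}\quad t^2/\lambda\le5^{m-1}/20. \tag{23}$$

To see this, let

$$f(z)=z\Big(1+\frac{10t^2}{\lambda}\Big(\frac{3-4z}{3-4\lambda}\Big)^{m-1}\Big).$$

Then $f(\lambda)=\lambda+10t^2$. On $[\frac58,\frac78]$ we have $z/2\le f\le3z/2$ and $|\tilde f|\le1.6$. So $f(B)\ge\frac5{16}I$, and its Schur complement in the symmetric part of $f(A)$ is at least $10t^2-\frac{16}5(0.8t)^2>0$. Hence $\|I-\omega f(A)\|<1$ for some $\omega>0$. Every run reduces the residual at least by this factor.

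For fixed $m$ and $k$, (22) and (23) show that the critical size of $t$ has order $\sqrt\lambda$. They also show that, for large $n$ and large $t^2/\lambda$, the least subspace dimension giving convergence for all $b$ has order $\log(t^2/\lambda)$.

For comparison, the polynomial $(1-z/\lambda)(1-4z/3)^N$ shows that full GMRES reaches relative residual $6^{-N}/\lambda$ within $N+1$ steps. So for fixed $t$ and fixed tolerance, deflated restarting saves at most a constant factor in storage as $\lambda\to0$.

*Example* 2. Fix $t$. Let $b$ be any fixed unit vector with finitely many nonzero entries, padded with zeros as $n$ grows. Assume its first entry $\beta$ is not zero, which just says that $b$ has a component for the eigenvalue $\lambda$. The remaining block of $b$ is $Q(B)e_1$ for a fixed polynomial $Q$. Split $b$ into

$$v=\beta\begin{pmatrix}1\\-t(B-\lambda I)^{-1}e_1\end{pmatrix},\qquad y=b-v.$$

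Let $n\to\infty$ and $\lambda\to0$, at any relative speed. The spectral measure of $B$ and $e_1$ tends to the semicircle measure $\mu_0$ on $[\frac58,\frac78]$. So (13) holds with $d\mu=|f|^2d\mu_0$, where $f=Q+\beta t/z\not\equiv0$.

The inner products $(A^iy,v)$ tend to $-\bar\beta t\int z^{i-1}f\,d\mu_0$. These cannot all vanish, since polynomials are dense in $L^2(\mu_0)$. So Theorem 2 applies to every such right-hand side. For each $m$ and $k$ with $m+k\ge\ell_0(b,t)$, GMRES-E$(m,k)$ never converges once $n$ is large and $\lambda$ is small.

*Example* 3. These problems can be solved quickly with very little storage. We give two ways.

First let $b=e_1$ and $m=1$, and save $\mathcal U_j=\mathrm{Span}\{b,x_j\}$. Then $x_j$ minimizes the residual over $\mathcal S_j$, and $\|r_j\|$ is the sine of the angle between $b$ and $Ax_j$. Let $g$ be $Ax_j$ with its first entry set to zero. Since $\mathcal S_{j+1}$ contains $b$ and $r_j$, it contains $g$.

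Replacing $x_j$ by $x_j-\frac43g$ leaves the first entry of $Ax_j$ unchanged and multiplies the remaining block by $I-\frac43B$. So the tangent of the angle drops by a factor of at least six in each run. After the first run it is at most $t/\lambda$. Therefore

$$\|r_j\|\le6^{1-j}\,t/\lambda.$$

This shows that some condition like (18) is necessary in Theorem 3.

Second, let $b$ be arbitrary and $k\ge1$, and do not restart from the minimum residual. Instead let $s_0=b$ and $s_j=\psi_j(A)s_{j-1}$. Here $\psi_j(0)=1$, and the zeros of $\psi_j$ are the $m$ ordinary Ritz values of largest real part from $\mathcal K_\ell(A,s_{j-1})$. This is implicit restarting with exact shifts [9], [15]. Each $s_j$ is a residual vector, and the output is the GMRES$(\ell)$ improvement of it. The output is exact if the subspace is invariant.

Compare $A$ with $\mathrm{diag}(\lambda,B)$. By interlacing, the Bauer–Fike theorem, and continuity, all Ritz values but at most one satisfy

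$$\tfrac58-3t\le\mathrm{Re}\,\theta\le\tfrac78+t,\qquad|\mathrm{Im}\,\theta|\le t.$$

So $\|\psi_j(B)\|\le2^{-m}$. The vector $(I-A/\lambda)b$ has first entry zero. Hence the output residual has norm at most

$$\|(I-A/\lambda)s_j\|\le2^{-mj}\|b\|/\lambda.$$

*Example* 4. Let $P$ be column stochastic, and let $e$ have all entries $1$. The PageRank system $(I-\omega P)x=e$ has a left eigenvector as its right-hand side, with eigenvalue $1-\omega$. Suppose $e,Pe,\dots,P^{4\ell}e$ are independent. After scaling, Theorems 1 and 4 apply for all $\omega<1$ close enough to $1$. So from the initial guess zero, neither harmonic nor ordinary Ritz augmentation converges.

## 7. Conclusion.

An accurate eigenvector removes a small eigenvalue, but restarted GMRES may never produce that eigenvector. This happens on open sets of problems, with a real positive spectrum and nearly orthogonal eigenvectors. In the family of §6, the storage needed to prevent it has the same order as the storage for full GMRES. In that family the difficulty disappears when the subspaces are built with exact shifts and the residual is minimized only for output.

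The results have limits. They concern exact arithmetic, and the constants in Theorem 1 are very pessimistic, so they do not locate the transition for a practical computation. Theorem 2 gives no explicit threshold. Its nonorthogonality condition can also fail, for instance with one small eigenvalue and a random right-hand side of very large dimension. When the number of harmonic Ritz vectors varies, we have proved only that the stall lasts at least $c_\ell\sigma^2/\|A^*b\|$ runs.
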